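# SHRINKAGE ESTIMATORS AND SUPERHARMONIC FUNCTIONS: A SHORT PROOF OF A CORRECTED EVANS–STARK THEOREM

Claude

*Autonomous unpublished manuscript*

> Consider a shift model in dimension $d\ge3$ whose error is square integrable, is not almost surely zero, and has Newtonian potential at most that of a unit mass at the origin. We prove the assertion of Evans and Stark that shrinking the observation lowers its quadratic risk, using the Cauchy–Schwarz inequality and one superharmonic function. We also enlarge their range of shrinkage constants for bounded errors. Their range for errors bounded away from zero is proved for $d\ge4$ and shown to be false for $d=3$.

*Key words and phrases.* Inadmissibility, Newtonian potential, shift model, superharmonic function.

Suppose that $\theta\in\mathbf R^d$, $d\ge3$, is to be estimated under quadratic loss from $X=Z+\theta$, where the law of $Z$ is known. For standard normal $Z$, Stein (1956) improved on $X$ with estimators $(1-a/(b+\|X\|^2))X$. Brown (1966) extended inadmissibility to general location problems under moment conditions, and Brandwein (1979) found explicit shrinkage constants for spherically symmetric errors when $d\ge4$. Evans and Stark (1996) fixed $b=1$ and replaced symmetry by the weaker condition (1) below. Their theorem has three parts: every small $a>0$ gives an improvement, an explicit range of $a$ does so for bounded errors, and another does so for errors bounded away from zero.

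Their argument uses two Skorokhod embedding theorems and an integration by parts formula derived from Girsanov's theorem. Fathi, Goldstein, Reinert and Saumard (2022) noticed that this derivation overlooks the dependence of the stopping time on the path. We know of no subsequent repair.

The proof below needs no stochastic analysis and no limit in $\theta$. It rests on the pointwise inequality (7) and on the fact that (1) is a mean value inequality. Parts (i) and (ii) of our theorem strengthen the first two assertions of Evans and Stark, and part (iii) contains the third when $d\ge4$. The one remaining case, their third assertion with $d=3$, cannot be proved: part (iv) is a counterexample.

**THEOREM.** *Fix $d\ge3$ and put $\kappa=2(d-2)/d$. Assume that the random vector $Z\in\mathbf R^d$ satisfies $0<\mathbf E[\|Z\|^2]<\infty$ and*

$$\mathbf E[\|Z-y\|^{2-d}]\le\|y\|^{2-d}\qquad\text{for all }y\in\mathbf R^d.\tag{1}$$

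*For $a>0$, consider the assertion that*

$$\mathbf E\left[\left\|\left(1-\frac a{1+\|Z+\theta\|^2}\right)(Z+\theta)-\theta\right\|^2\right]<\mathbf E[\|Z\|^2]\qquad\text{for all }\theta\in\mathbf R^d.\tag{2}$$

(i) *The number*

$$\lambda=\min_{\|e\|=1}\mathbf E\left[\frac{\|Z\|^2-(e\cdot Z)^2}{(1+\|Z\|)^3}\right]$$

*is positive, and* (2) *holds whenever $a\le\lambda/\mathbf E[(1+\|Z\|)^2]$.*

(ii) *If $\|Z\|\le A$ almost surely, then* (2) *holds whenever $a\le\kappa(1+A)^{-5}\mathbf E[\|Z\|^2]$. In particular, it holds whenever $a<\kappa\,(\alpha^*/(2+\alpha^*))^6\,\mathbf E[\|Z\|^2]$, with $\alpha^*$ the positive solution of*

$$(d-2)\alpha^6A^2\bigl(1+(2+\alpha)^2A^2\bigr)^2=d(2+\alpha)^4.$$

(iii) *If $d\ge4$ and $\|Z\|\ge A>0$ almost surely, then* (2) *holds whenever $a\le\kappa A^2$.*

(iv) *Part* (iii) *fails for $d=3$. The uniform law on the sphere $\{\|z\|=L\}\subset\mathbf R^3$, $L\ge1$, satisfies* (1), *but for this law* (2) *forces*

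$$a<\frac{4L^2}{\log(4L^2)-1}.$$

*Thus $L=100$, $A=99$, $a=5000$ violates* (2), *although the support misses $\{\|z\|\le A\}$ and $a<\kappa A^2=6534$.*

**PROOF.** By the Riesz representation theorem, a nonnegative superharmonic function $f$ on $\mathbf R^d$ is a constant plus the potential $z\mapsto\int\|z-y\|^{2-d}\,\nu(dy)$ of a positive measure $\nu$. [This and the other textbook facts about potentials stated below can be found in Armitage and Gardiner (2001).] Integrating (1) against $\nu$ shows that every such $f$ satisfies

$$\mathbf E[f(Z)]\le f(0).\tag{3}$$

Fix $\theta$, and write

$$X=Z+\theta,\qquad\rho(z)=(1+\|z+\theta\|^2)^{1/2},\qquad R=\rho(Z),\qquad r=\rho(0),$$

$$G=\mathbf E[2Z\cdot X/R^2],\qquad H=\mathbf E[R^{-2}].$$

On expanding the square, the inequality in (2) becomes

$$a\,\mathbf E[\|X\|^2/R^4]<G.\tag{4}$$

Since $\|X\|<R$, it is enough in parts (i)–(iii) to prove that $aH\le G$.

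The function $\rho$ is $1$-Lipschitz and at least $1$, so

$$(1+\|z\|)^{-1}\le r/\rho(z)\le1+\|z\|.\tag{5}$$

Differentiation gives

$$\Delta\rho^{-1}=-(d-3)\rho^{-3}-3\rho^{-5},\qquad\Delta\rho^{-2}=-2(d-4)\rho^{-4}-8\rho^{-6}.\tag{6}$$

(i) Choose a unit vector $e$ with $\theta=\|\theta\|e$, and put $z_\perp=z-(e\cdot z)e$. The Cauchy–Schwarz inequality for the vectors $(1,\|\theta\|)$ and $(1,e\cdot X)$ gives

$$1+\theta\cdot X\le r\sqrt{R^2-\|Z_\perp\|^2}\le rR-\frac{r\|Z_\perp\|^2}{2R}.$$

As $Z\cdot X=R^2-(1+\theta\cdot X)$, we obtain

$$\frac{2Z\cdot X}{R^2}\ge2-\frac{2r}R+\frac{r\|Z_\perp\|^2}{R^3}.\tag{7}$$

By (6), $\rho^{-1}$ is superharmonic, so $\mathbf E[r/R]\le1$ by (3). Hence (7) and (5) yield

$$r^2G\ge\mathbf E[(r/R)^3\|Z_\perp\|^2]\ge\lambda,\qquad r^2H\le\mathbf E[(1+\|Z\|)^2],$$

and $aH\le G$ throughout the stated range.

The minimum defining $\lambda$ is attained, by continuity in $e$. If it were zero, we would have $Z=\xi u$ almost surely, for a fixed unit vector $u$ and a real random variable $\xi$. Then (1) would give $\mathbf E[|\xi-s|^{2-d}]\le|s|^{2-d}$ for all real $s$. Integrate over a nondegenerate compact interval that omits $0$ and contains $\xi$ with positive probability. The right side has a finite integral, whereas the left side does not, because $d\ge3$. Thus $\lambda>0$.

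(ii) Let $D=\{\|z\|\le A\}$. When $Z\in D$ almost surely, (3) holds for every smooth $f$ on $\mathbf R^d$ with $\Delta f\le0$ on $D$. To see this, multiply $f$ by a smooth, compactly supported cutoff equal to $1$ near $D$. The result, still called $f$, is the potential of the density $-c_d\Delta f$, where $c_d>0$. This density is bounded, has compact support and is nonnegative on $D$. Adding a large constant to it on a large shell $\{A<\|y\|<A'\}$ makes it nonnegative everywhere, so (3) applies to the new potential. By Newton's formula,

$$\text{the mean of }\|z-y\|^{2-d}\text{ over }\{\|y\|=s\}\text{ equals }\max(s,\|z\|)^{2-d}.\tag{8}$$

The addition therefore changes $f$ on $D$ only by a constant, which cancels from (3).

Now put $c=r^{-2}(1+A)^{-3}$, so that $r\rho^{-3}\ge c$ on $D$ by (5), and take

$$f(z)=\frac{2r}{\rho(z)}+c\bigl(\kappa\|z\|^2-\|z_\perp\|^2\bigr).$$

On $D$, (6) gives

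$$\Delta f\le c\,[-2(d-3)+4(d-2)-2(d-1)]=0.$$

Thus $\mathbf E[f(Z)]\le f(0)=2$, and (7) yields

$$G\ge2-\mathbf E[f(Z)]+c\kappa\,\mathbf E[\|Z\|^2]\ge c\kappa\,\mathbf E[\|Z\|^2].$$

Since $H\le(1+A)^2/r^2$ by (5), the first claim follows.

For the second, divide the equation for $\alpha^*$ by $(2+\alpha)^4$. Its left side then increases strictly from $0$ to $\infty$ and exceeds $(d-2)(\alpha A)^6$. So there is exactly one positive solution, and $(\alpha^*A)^6<d/(d-2)\le3$. In particular $2/\alpha^*>A$, whence

$$\left(\frac{\alpha^*}{2+\alpha^*}\right)^6<(1+A)^{-6}<(1+A)^{-5}.$$

(iii) Let $U$ be uniform on the sphere $\{\|z\|=A\}$, let $V$ be uniform on the ball it encloses, and set $m=\mathbf E[\rho(U)^{-2}]$. Because $d\ge4$, (6) shows that $\rho^{-2}$ is superharmonic. Replace it inside the ball by the harmonic function with the same boundary values. This Poisson modification is a positive superharmonic function $f\le\rho^{-2}$, and $f(0)=m=\mathbf E[f(V)]$ by the mean value property. By (3),

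$$H=\mathbf E[f(Z)]\le m\le\mathbf E[\rho(V)^{-2}].$$

The vector field $F(z)=(z+\theta)/\rho(z)^2$ satisfies

$$2z\cdot F(z)=1-\frac{r^2-\|z\|^2}{\rho(z)^2},\qquad\operatorname{div}F=(d-2)\rho^{-2}+2\rho^{-4}.\tag{9}$$

The divergence theorem therefore gives

$$1-(r^2-A^2)m=2\,\mathbf E[U\cdot F(U)]=\frac{2A^2}d\,\mathbf E[\operatorname{div}F(V)]\ge\kappa A^2m.$$

That is, $(r^2+(\kappa-1)A^2)\,m\le1$. The coefficient of $m$ is positive since $\kappa\ge1$, so the inequality remains true with $H$ in place of $m$. Using (9) and $\|Z\|\ge A$, we conclude that

$$G\ge1-(r^2-A^2)H\ge\kappa A^2H.$$

(iv) Condition (1) follows from (8). Take $\|\theta\|=L$, and put $M=4L^2$ and $S=\|X\|^2$. Then $S=2L^2+2\theta\cdot Z=2Z\cdot X$. In three dimensions the component of $Z$ in any fixed direction is uniform on $[-L,L]$, so $S$ is uniform on $[0,M]$. Consequently $G=\mathbf E[S/(1+S)]<1$, while

$$\mathbf E\left[\frac{\|X\|^2}{R^4}\right]=\frac1M\int_0^M\frac{s\,ds}{(1+s)^2}=\frac1M\left(\log(1+M)-\frac M{1+M}\right)>\frac{\log M-1}M.$$

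Thus (4) requires $a<M/(\log M-1)$. For $L=100$ this bound is less than $40000/9<5000$. □

**REMARK 1.** Several ingredients are borrowed. The passage from (1) to (3) is standard in the theory of balayage, and the expansion (4) is also the first step of Evans and Stark (1996). The role of superharmonic functions in shrinkage goes back to Stein (1981). Separating the error into components along and across $\theta$ is the basis of the geometric account of the normal case by Brown and Zhao (2012), who trace it to Stein (1956). The treatment of $U$ in part (iii), by the divergence theorem and a comparison of ball and sphere averages, is that of Brandwein and Strawderman (1991); see also Section 3.1 of their 2012 survey. What removes the need for symmetry here is the use of (3) together with (7) and (9).

**REMARK 2.** The step questioned by Fathi, Goldstein, Reinert and Saumard (2022) is false as stated. Let $B$ be a standard Brownian motion started at $0$, and let $T$ be its exit time from the unit ball. Equation (3) of Evans and Stark (1996) would imply, by dominated convergence, that

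$$\mathbf E[(B_T)_1^4]=3\,\mathbf E[T(B_T)_1^2].$$

However, $B_T$ is uniform on the sphere and independent of $T$, and $\mathbf E[T]=1/d$. The left side is therefore $3/(d(d+2))$ and the right side is $3/d^2$.

**REMARK 3.** Evans and Stark also assume that $\mathbf E[Z]=0$, which the proof above does not use. Taking $A=L-1$ and $L\to\infty$ in part (iv) shows that no positive constant in place of $\kappa$ makes part (iii) true for all $A$ when $d=3$. We have not determined the best replacement in terms of $A$ alone. Part (i) does supply an explicit range in that dimension for each error law covered by the theorem.
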